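# A Short Proof of the Learnability of Discrete Dynamical Systems under Classification Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold dynamical systems model cascades on networks. A recent paper shows that the algorithm VisRange learns such a system on $n$ vertices from $O(n\log n)$ noisy snapshots of its dynamics. We give a short, self-contained proof of this theorem, for the *same* algorithm and the *same* explicit sample size. The key observation is that the scores on which VisRange errs at a vertex form a range, and this range cannot be visited often without changing the algorithm's output. The learned system therefore fits nearly all of the *uncorrupted* training labels, and the noise-free Occam argument finishes the proof. Changing one step gives the guarantees for the paper's other two algorithms. A refinement removes the factor $\log n$ for vertex-wise empirical risk minimization.

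## 1 Introduction

**Background and Motivation.** In a threshold model of contagion, an individual becomes active when sufficiently many of its neighbors are active (Granovetter, 1978). The thresholds must usually be inferred from observations, which may contain errors. The paper *Learnability of Discrete Dynamical Systems under High Classification Noise* (Anonymous, n.d.), called the *original paper* below, shows that this inference can be done efficiently. Its main result (Theorem 4.2 there) states that the algorithm VisRange achieves error below $\epsilon$, with probability at least $1-\delta$, using

$$O\left(\frac{1-\bar\eta}{(1/2-\bar\eta)^2}\cdot\frac{n}{\epsilon}\cdot\log\frac n\delta\right)$$

samples, where $\bar\eta<1/2$ bounds the noise rates.

**Problem description.** The learner knows the graph but not the thresholds. It receives random configurations with their successors, and each entry of a successor may have been flipped. It must output a system that predicts the *entire* true successor of a fresh configuration, in the Probably Approximately Correct (PAC) sense (Valiant, 1984).

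**Challenges.** VisRange takes majority votes over ranges of scores. It need not minimize the number of disagreements with the data, so the usual theorems on empirical risk minimization (ERM) do not apply. The original proof tracks the probability of every range under the unknown distribution. It shows that all "important" ranges are visited often and that frequently visited ranges vote correctly. It then locates each learned threshold through an auxiliary quantile and a case analysis.

**Our contributions.** We show that the algorithm can be analyzed without reference to the distribution.

- **A simpler proof.** We prove the theorem at full strength (Theorem 3.1) with **no** visiting probabilities, important ranges or quantiles. The only probabilistic tools are the union bound and Markov's inequality. The complete proof is Appendix A.1.
- **One argument for three algorithms.** The original paper analyzes VisRange, VisScore and V-ERM separately. Our proof uses the algorithm in one deterministic step, and a few lines adapt that step to the other two (Theorem 4.1). With additional work, the same plan shows that V-ERM needs only $O(n)$ samples (Theorem 4.2).

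**Related work.** Noise-free learning of threshold systems was studied by Adiga et al. (2019) and Qiu et al. (2024). The model and algorithms used here come from the original paper. So does the union bound over frequently visited ranges: our Step 1 is a form of its "Event II". Our Step 3 is Occam's razor (Blumer et al., 1987), in the version that tolerates a small fraction of disagreements (Kearns & Li, 1993). Sakakibara (1993) developed Occam algorithms for classification noise.

Random classification noise was introduced by Angluin and Laird (1988). Applying the finite-class bound of Laird (1988) at each vertex, with parameters $\epsilon/n$ and $\delta/n$, already gives the order of Theorem 4.1(i) for V-ERM. That route does not cover VisRange. Berend et al. (2020) analyze ERM for a single threshold by fixing the inputs and treating the noise as a random walk. We also fix the inputs, and the single-vertex tail bound in Claim A.1 is theirs up to a constant factor. The peeling construction in Claim A.2 is modeled on the analysis of axis-parallel rectangles by Auer, Long and Srinivasan (1998). None of these results is assumed in our proofs.

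## 2 Preliminaries

### 2.1 Discrete dynamical systems

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph with $n$ vertices and maximum degree $\Delta$. If there are no edges, set $\Delta=1$. A **configuration** is a vector $\mathcal C\in\{0,1\}^{\mathcal V}$. The **score** of $v$ under $\mathcal C$ is the number of neighbors of $v$ in state 1.

A **system** $h$ assigns each vertex an integer threshold $\tau_v\in[0,\deg_v+1]$. The successor $h(\mathcal C)$ has $h(\mathcal C)[v]=1$ exactly when the score of $v$ is at least $\tau_v$. The class $\mathcal H$ of all systems on $\mathcal G$ has size at most $(\Delta+2)^n$.

### 2.2 Learning under noise

**The noisy training set.** The target $h^*\in\mathcal H$ has unknown thresholds $\tau_v^*$. The training set consists of $q$ independent samples $(\mathcal C_j,\hat{\mathcal C}_j)$. The input $\mathcal C_j$ is drawn from an arbitrary unknown distribution $\mathcal D$. The observed label $\hat{\mathcal C}_j[v]$ is the **clean label** $h^*(\mathcal C_j)[v]$, flipped with probability $\eta_v$ independently of the input. The unknown rates satisfy $0<\eta_v\le\bar\eta<1/2$. Only Theorem 4.2 needs the flips at different vertices to be independent. We write

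$$\rho=2\sqrt{\bar\eta(1-\bar\eta)}=\sqrt{1-(1-2\bar\eta)^2}\le e^{-(1-2\bar\eta)^2/2}.$$

**The goal.** The **error** of $h$ is $err_{\mathcal D}(h)=\Pr_{\mathcal C\sim\mathcal D}[h(\mathcal C)\ne h^*(\mathcal C)]$. A learner achieves the **$(\epsilon,\delta)$-PAC guarantee** if, with probability at least $1-\delta$, it outputs $h\in\mathcal H$ with $err_{\mathcal D}(h)<\epsilon$.

## 3 Learning based on clean mistakes

We recall the algorithm, introduce the quantity that drives the analysis, and state the theorem. **The full proof is in Appendix A.1.**

**Frequent ranges.** A **range** of $v$ is an integer interval $[s_1,s_2]$ with $0\le s_1\le s_2\le\deg_v+1$. Each vertex has at most $(\Delta+2)^2$ ranges. Sample $j$ **visits** a range of $v$ if the score of $v$ under $\mathcal C_j$ lies in it. A range is **frequent** if the number of samples visiting it is at least

$$t=\frac{\epsilon q}{2n}.$$

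**The algorithm VisRange.** Each frequent range of $v$ **votes** for the majority value of $\hat{\mathcal C}_j[v]$ among the samples that visit it, with ties going to 1. The algorithm sets

$$\tau_v=1+\max\{s_1:\ [s_1,s_2]\text{ is frequent and votes }0\},\tag{1}$$

and $\tau_v=0$ if there is no such range. Direct counting takes time $O(n\Delta^2q)$.

**Clean mistakes.** For $h\in\mathcal H$, define

$$M_v(h)=\bigl|\{j:h(\mathcal C_j)[v]\ne h^*(\mathcal C_j)[v]\}\bigr|,\qquad M(h)=\bigl|\{j:h(\mathcal C_j)\ne h^*(\mathcal C_j)\}\bigr|.$$

Then $M(h)\le\sum_vM_v(h)$. These counts refer to the clean labels and are used only in the analysis.

**Intuition of the proof.** With high probability, flipped labels are a minority in every frequent range. Then $\tau_v\le\tau_v^*$, and the clean mistakes at $v$ are the visits to $[\tau_v,\tau_v^*-1]$. If this range were frequent, it would vote 0 and rule (1) would give $\tau_v\ge\tau_v+1$. Hence the learned system makes fewer than $nt=\epsilon q/2$ clean mistakes. With high probability, no system of error at least $\epsilon$ makes so few.

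**Theorem 3.1** (Theorem 4.2 of the original paper). *Let $\epsilon,\delta\in(0,1)$. VisRange achieves the $(\epsilon,\delta)$-PAC guarantee whenever*

$$q\ \ge\ q_0:=8\cdot\frac{1-\bar\eta}{(1/2-\bar\eta)^2}\cdot\frac n\epsilon\cdot\ln\frac{2\Delta n}{\delta}.$$

*More precisely, for every $q\ge1$ its failure probability is at most*

$$n(\Delta+2)^2\rho^{\,t}+\bigl((\Delta+2)(2/e)^{t}\bigr)^n.\tag{2}$$

**Remark 1.** The value $q_0$ is exactly the sample size in Eq. 15 of the original paper. For $n\ge2$ we have $\ln(2\Delta n/\delta)\le3\ln(n/\delta)$, which gives the form quoted in Section 1.

**Remark 2.** The two terms of (2) separate the cost of noise from the cost of sampling. The first vanishes as $\bar\eta\to0$. The second does not involve the noise, and is at most $\delta$ once $q\ge\frac8\epsilon\bigl(n\ln(\Delta+2)+\ln\frac1\delta\bigr)$. This is the familiar noise-free bound for a finite class.

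## 4 Extensions of the analysis

Theorem 3.1 does not depend on this section. The proofs are in Appendix A.2.

### 4.1 The other two algorithms

**The algorithm V-ERM.** At each vertex $v$, choose any threshold minimizing the number of $j$ with $h(\mathcal C_j)[v]\ne\hat{\mathcal C}_j[v]$.

**The algorithm VisScore.** Apply rule (1) to single-score ranges $[s,s]$ only, with the cutoff $t/\Delta$ in place of $t$.

**Theorem 4.1.** *Let $\epsilon,\delta\in(0,1)$. The $(\epsilon,\delta)$-PAC guarantee is achieved by (i) V-ERM when $q\ge q_0$, and (ii) VisScore when $q\ge\Delta q_0$.*

**Remark 3.** Part (i) improves Theorem 3.2 of the original paper by a factor of order $n/\epsilon$. Part (ii) recovers its Theorem 4.1.

### 4.2 Tightness of the sample complexity bound

The factor $\log n$ comes from two union bounds, one over ranges and one over systems. For V-ERM, each can be replaced by an estimate that loses only a factor $8^n$.

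**Theorem 4.2.** *Let $\epsilon,\delta\in(0,1)$, and suppose that all flips are mutually independent. V-ERM achieves the $(\epsilon,\delta)$-PAC guarantee whenever*

$$q\ \ge\ \frac{16}{(1-2\bar\eta)^2}\cdot\frac1\epsilon\cdot\left(n\ln8+\ln\frac2\delta\right).$$

**Remark 4.** This matches, up to a constant factor, the lower bound that Section 4.3 of the original paper derives from Aslam and Decatur (1996). We do not reprove that lower bound.

## 5 Future work

The analysis relies on the fact that two thresholds disagree on a single range. One direction is to find other interaction functions whose disagreement sets are simple enough for the same argument to give an efficient learner. Another is to decide whether Theorem 4.2 holds when the noise is correlated across vertices.

## References

Abhijin Adiga, Chris J. Kuhlman, Madhav Marathe, S. S. Ravi, and Anil Vullikanti. PAC learnability of node functions in networked dynamical systems. In *International Conference on Machine Learning*, pp. 82–91, 2019.

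Dana Angluin and Philip Laird. Learning from noisy examples. *Machine Learning*, 2:343–370, 1988.

Anonymous. Learnability of discrete dynamical systems under high classification noise. Manuscript, n.d.

Javed A. Aslam and Scott E. Decatur. On the sample complexity of noise-tolerant learning. *Information Processing Letters*, 57(4):189–195, 1996.

Peter Auer, Philip M. Long, and Aravind Srinivasan. Approximating hyper-rectangles: Learning and pseudorandom sets. *Journal of Computer and System Sciences*, 57(3):376–388, 1998.

Daniel Berend, Aryeh Kontorovich, Lev Reyzin, and Thomas Robinson. On biased random walks, corrupted intervals, and learning under adversarial design. arXiv:2003.13561, 2020.

Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

Mark Granovetter. Threshold models of collective behavior. *American Journal of Sociology*, 83(6):1420–1443, 1978.

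Michael Kearns and Ming Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22(4):807–837, 1993.

Philip D. Laird. *Learning from Good and Bad Data*. Kluwer, 1988.

Zirou Qiu, Abhijin Adiga, Madhav Marathe, S. S. Ravi, Daniel Rosenkrantz, Richard Stearns, and Anil Vullikanti. Efficient PAC learnability of dynamical systems over multilayer networks. In *International Conference on Machine Learning*, pp. 41557–41581, 2024.

Yasubumi Sakakibara. Noise-tolerant Occam algorithms and their applications to learning decision trees. *Machine Learning*, 11:37–62, 1993.

Leslie G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

## A Appendix

### A.1 Additional information for results in Section 3

**Detailed proof of Theorem 3.1**

> **Theorem 3.1.** *VisRange fails to output $h\in\mathcal H$ with $err_{\mathcal D}(h)<\epsilon$ with probability at most (2). This is at most $\delta$ when $q\ge q_0$.*

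*Proof.* Call the noise **tame** if, for every vertex $v$ and every frequent range of $v$, fewer than half of the visiting samples have their label at $v$ flipped.

**Step 1: the noise is likely to be tame.** Condition on the inputs, and consider a range of $v$ with $m\ge t$ visits. There are at most $2^m$ flip patterns on these visits. A pattern with $k\ge m/2$ flips has probability

$$\eta_v^k(1-\eta_v)^{m-k}\le\bigl(\eta_v(1-\eta_v)\bigr)^{m/2}\le(\rho/2)^m.\tag{3}$$

So this range violates tameness with probability at most $\rho^m\le\rho^t$. By the union bound, the noise is tame except with probability at most $n(\Delta+2)^2\rho^t$.

**Step 2: under tame noise, the output $h$ has $M(h)<nt$.** Fix $v$. In a frequent range with $s_1\ge\tau_v^*$ all clean labels are 1, so the range votes 1. Hence $\tau_v\le\tau_v^*$ by (1). It follows that $h\in\mathcal H$ and that $M_v(h)$ is the number of visits to the (possibly empty) interval $[\tau_v,\tau_v^*-1]$, where all clean labels are 0. If $M_v(h)\ge t$, this interval is a frequent range that votes 0, and (1) gives $\tau_v\ge\tau_v+1$, a contradiction. Thus $M(h)\le\sum_vM_v(h)<nt$.

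**Step 3: few clean mistakes imply small error.** Now let the inputs be random, and fix $g\in\mathcal H$ with error $p\ge\epsilon$. The count $M(g)$ is binomial with parameters $q$ and $p$. Since $\epsilon q/2=nt$, Markov's inequality gives

$$\Pr[M(g)<nt]\le2^{nt}\,\mathbb E\bigl[2^{-M(g)}\bigr]=2^{nt}(1-p/2)^q\le(2/e)^{nt}.\tag{4}$$

So, except with probability at most $(\Delta+2)^n(2/e)^{nt}$, *every* $g\in\mathcal H$ with $M(g)<nt$ has error below $\epsilon$. Together with Steps 1 and 2, this proves (2).

**The sample size.** Put $L=\ln(2\Delta n/\delta)$. If $q\ge q_0$, then $t\ge16(1-\bar\eta)L/(1-2\bar\eta)^2$, which is at least both $8L/(1-2\bar\eta)^2$ and $16L$. Since $\rho\le e^{-(1-2\bar\eta)^2/2}$ and $2/e<e^{-1/4}$, both $\rho^t$ and $(2/e)^t$ are at most $e^{-4L}\le\delta/(16\Delta^2n)$. As $\Delta+2\le3\Delta$, the bound (2) is at most $9\delta/16+3\delta/16<\delta$. ∎

### A.2 Additional information for results in Section 4

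**Detailed proof of Theorem 4.1**

*Proof.* In each case we replace Step 2 by another proof that $M_v(h)<t$ under tame noise.

(i) The scores on which $\tau_v$ and $\tau_v^*$ disagree form a possibly empty interval with exactly $M_v(h)$ visits. On such a visit, $h$ matches the observed label at $v$ if it was flipped, and $h^*$ matches it otherwise. Since $\tau_v$ minimizes disagreements, at least half of these labels were flipped. Under tame noise the interval is therefore not frequent, so $M_v(h)<t$.

(ii) Define frequency and tameness with the cutoff $t/\Delta$. Since $t/\Delta\ge\epsilon q_0/(2n)$, Step 1 still fails with probability at most $9\delta/16$. As in Step 2, $\tau_v\le\tau_v^*$, and no score $s\in[\tau_v,\tau_v^*-1]$ is frequent, since it would force $\tau_v\ge s+1$. Some score in $[0,\deg_v]$ has at least $q/(\Delta+1)\ge t/\Delta$ visits and is frequent. Hence $[\tau_v,\tau_v^*-1]$ contains at most $\Delta$ scores, each with fewer than $t/\Delta$ visits, and $M_v(h)<t$. ∎

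**Detailed proof of Theorem 4.2**

*Proof.* Number the vertices $1,\dots,n$. Let $\mathcal K$ be the set of nonnegative integer vectors $(k_1,\dots,k_n)$ with sum $n$, so that $|\mathcal K|=\binom{2n-1}{n}\le4^n$. We sharpen the two probability estimates of Appendix A.1.

**Claim A.1.** *The output $h$ of V-ERM satisfies $\Pr[M(h)\ge\epsilon q/4]\le8^n\rho^{\epsilon q/8}$.*

Condition on the inputs. For each $v$, form two lists of samples: those with score at least $\tau_v^*$ in increasing order of score, and the others in decreasing order of score. Break ties by sample index. Let $Z_v$ be the greatest length of an initial segment of either list in which at least half of the labels at $v$ are flipped, the empty segment included. The variables $Z_v$ are independent. By the proof of Theorem 4.1(i), the clean mistakes at $v$ form such a segment, so $M_v(h)\le Z_v$.

Along a list, multiply a factor $1/(2\eta_v)$ for each flipped label and $1/(2(1-\eta_v))$ for each other label. The factors are independent with mean 1, so the partial products form a nonnegative martingale starting at 1. Ville's inequality (Ville, 1939) states that such a martingale ever reaches a level $a\ge1$ with probability at most $1/a$. By (3), the product is at least $\rho^{-m}$ after $m$ labels of which at least half are flipped. Hence

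$$\Pr[Z_v\ge x]\le2\rho^x\qquad\text{for all real }x\ge0.$$

Put $r=\epsilon q/(8n)$. If $M(h)\ge2nr$, then $\sum_v\lfloor Z_v/r\rfloor\ge n$, so some $k\in\mathcal K$ satisfies $Z_v\ge k_vr$ for all $v$. For a fixed $k$, this has probability at most $2^n\rho^{nr}$. Summing over $\mathcal K$ proves the claim.

**Claim A.2.** *With probability at least $1-8^n(2/e)^{\epsilon q/4}$, every $g\in\mathcal H$ with $err_{\mathcal D}(g)\ge\epsilon$ has $M(g)\ge\epsilon q/4$.*

As a threshold moves up from $\tau_v^*$, the set of configurations on which it errs at $v$ grows, starting from $\emptyset$. The same holds as it moves down. This gives two finite chains of sets for each vertex.

Let $err_{\mathcal D}(g)\ge\epsilon$. Let $E_v$ be the set on which $g$ errs at $v$, and choose a chain of $v$ containing $E_v$. Put $\beta=\epsilon/(2n)$ and $U_0=\emptyset$. For $v=1,\dots,n$ in turn, set

$$k_v=\min\Bigl\{\bigl\lfloor\mathcal D(E_v\setminus U_{v-1})/\beta\bigr\rfloor,\ n-\sum_{u<v}k_u\Bigr\},\qquad U_v=U_{v-1}\cup F_v,$$

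where $F_v$ is the smallest set in the chosen chain with $\mathcal D(F_v\setminus U_{v-1})\ge k_v\beta$. Since $E_v$ satisfies this inequality, $F_v$ exists and $F_v\subseteq E_v$. Thus $U_v\subseteq E_1\cup\dots\cup E_v$.

If $\sum_vk_v<n$, then each $k_v$ equals the first term of its minimum, and

$$err_{\mathcal D}(g)\le\sum_v\mathcal D(E_v\setminus U_{v-1})<\sum_v(k_v+1)\beta<\epsilon,$$

a contradiction. Hence $k\in\mathcal K$ and $\mathcal D(U_n)\ge n\beta=\epsilon/2$.

The set $U_n$ is determined by $k$ and the $n$ choices of chain, so at most $8^n$ such sets arise as $g$ varies. By the calculation in (4), with $\epsilon/2$ in place of $\epsilon$, each contains fewer than $\epsilon q/4$ of the $q$ inputs with probability at most $(2/e)^{\epsilon q/4}$. Since $g$ errs on all of $U_n$, the claim follows from the union bound.

By the two claims, V-ERM fails with probability at most

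$$8^n\bigl(\rho^{\epsilon q/8}+(2/e)^{\epsilon q/4}\bigr)\le2\cdot8^n\,e^{-(1-2\bar\eta)^2\epsilon q/16}\le\delta.\qquad\blacksquare$$
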